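# An Elementary Stability Proof, with Corrected Gain and Rate Conditions, for Distributed RISE-Based Multi-Agent Target Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** An elementary proof of semi-global exponential convergence is given for the distributed Robust Integral of the Sign of the Error (RISE) controller of Nino, Patil, Edwards, and Dixon. Their theorem is false exactly as stated: two examples show that its rate can be unattainable and that its condition on the linear gain admits unbounded solutions. With these two conditions corrected, their estimate is proved with its original prefactor and set of initial conditions. The setting is unchanged: a connected undirected graph with a pinned agent, smooth dynamics, and a target trajectory and disturbances that are bounded with bounded derivatives. Every rate below the smaller filter gain is attained, provided the signum gain exceeds the uncertainty bound and the linear gain is sufficiently large. For unit-weight graphs with at least two agents, only the linear gain needs correction.

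## I. Introduction

In cooperative target tracking, a network must follow a target that only some agents can sense. RISE feedback [1] suits this task because it rejects smooth disturbances with a continuous input. Its analysis relies on a $P$-function, whose derivative cancels the signum term. Exponential convergence was obtained this way in [2], and was extended to saturated inputs in [3] and to output feedback in [4].

A multi-agent RISE controller using 2-hop information appeared in [5]. Nino, Patil, Edwards, and Dixon [6] removed the 2-hop requirement by weighting the Lyapunov function with the graph interaction matrix. Their analysis uses a $P$-function with convolution terms, an augmented differential inclusion, and a claim that the signum term is set-valued only on a null set of times. That claim fails on sliding solutions. Also, the derivative of their $P$-function treats two error signals as equal although they differ by the tracking error. Section VI shows that the statement of [6, Theorem 1] must itself be amended.

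In this paper, the signum term is cancelled against a filtered error with a free parameter that appears only in the analysis. One quadratic form then cancels the resulting high-gain cross term exactly. Several ingredients are borrowed. The interaction matrix weighting is from [6]. The convolution-free $P$-function is that of [4, (22)], where it is attributed to [2]. Proving boundedness before convergence is also the strategy of [7]. The free parameter acts as a Popov multiplier, and the separation of fast and slow errors is a standard high-gain technique [8].

The contributions are: (1) a short proof of semi-global exponential convergence under explicit gain conditions, with no convolution, augmented state, or generalized gradient (Propositions 1 and 2); (2) the exact prefactor of [6] at every rate below the smaller filter gain, for a sufficiently large linear gain (Theorem 1); and (3) examples showing that neither amendment can be omitted.

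## II. Preliminaries

### A. Notation

The Euclidean norm and the 1-norm, and their induced matrix norms, are written $\|\cdot\|$ and $\|\cdot\|_1$. Tuples of vectors are stacked into columns. Relations involving time derivatives hold almost everywhere.

### B. Nonsmooth Analysis

Let $\operatorname{SGN}(w)$ be the set of vectors $\sigma$ with $\sigma_j=\operatorname{sgn}(w_j)$ if $w_j\ne0$ and $\sigma_j\in[-1,1]$ otherwise. Solutions are Filippov solutions. They exist locally, and a bounded maximal solution is defined for all future time [9, §7]. The following fact is standard (cf. [10]).

**Lemma 1.** *If $w$ is locally absolutely continuous and $\sigma(t)\in\operatorname{SGN}(w(t))$, then $\frac{d}{dt}\|w\|_1=\dot w^\top\sigma$.*

*Proof.* At almost every time, $w_j$ and $|w_j|$ are both differentiable. If $w_j\neq0$, then $\frac{d}{dt}|w_j|=\sigma_j\dot w_j$. If $w_j=0$, then $|w_j|$ is at a minimum, so its derivative vanishes, and hence so does $\dot w_j$. ∎

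### C. Algebraic Graph Theory

Consider $N$ agents on an undirected graph with weights $a_{ij}=a_{ji}\ge0$ and Laplacian $L$. Set $b_i=1$ if agent $i$ senses the target (is pinned), and $b_i=0$ otherwise. Let $B\triangleq\operatorname{diag}(b_i)$, $\mathcal B\triangleq B\otimes I_n$, and $\mathcal H\triangleq(L+B)\otimes I_n$. The extreme eigenvalues of $\mathcal H$ are $\underline\lambda$ and $\overline\lambda$.

**Assumption 1.** The graph is connected, and some agent is pinned.

**Lemma 2.** *Under Assumption 1, $0<\underline\lambda\le1\le\overline\lambda$. For unit edge weights and $N\ge2$, $\overline\lambda\ge2$.*

*Proof.* The form $y^\top(L+B)y=\frac12\sum a_{ij}(y_i-y_j)^2+\sum b_iy_i^2$ vanishes only if $y$ is constant and is zero at a pinned agent. The other bounds follow by evaluating it at the all-ones vector and at the unit vector of a pinned agent. ∎

## III. Problem Formulation

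### A. System Dynamics

The agents and the target, with positions in $\mathbb R^n$, obey

$$\ddot q_i=f_i(q_i,\dot q_i,t)+g_i(q_i,\dot q_i,t)u_i+d_i(t),\qquad \ddot q_0=f_0(q_0,\dot q_0,t),$$

where $g_i$ is known and has full row rank, with right pseudoinverse $g_i^+$. The regularity hypotheses are those of [6].

**Assumption 2.** The functions $f_0,f_i,g_i$ are $C^3$, and $d_i$ is $C^2$. On bounded sets of states, the following are bounded uniformly in $t$: the functions $f_i,g_i,d_i,g_i^+$, the first two derivatives of $f_0,f_i,g_i,d_i$, and the first derivatives of $g_i^+$. The trajectory $q_0$ and its first three derivatives are bounded.

### B. Control Objective

The errors $e_i\triangleq q_0-q_i$ are to converge to zero exponentially. Agent $i$ measures $b_ie_i$ and $\eta_i\triangleq b_ie_i+\sum_ja_{ij}(q_j-q_i)$, together with their derivatives. In stacked form, $\eta=\mathcal He$. For filter gains $k_1,k_2>0$, define

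$$r_1\triangleq\dot e+k_1e,\qquad r_2\triangleq\dot r_1+k_2r_1+e,$$

and write $x\triangleq(e,r_1)$, $z\triangleq(e,r_1,r_2)$, and $w\triangleq\mathcal Hr_1$.

## IV. Control Design

The controller of [6], with linear gain $k_3$ and signum gain $k_4$, is

$$\begin{aligned}u_i&=g_i^+\big(k_3\dot\eta_i+((k_1+k_2)k_3+1)\eta_i+(k_1+k_2)b_i\dot e_i+(1+k_1k_2)b_ie_i+\hat\nu_i\big),\\ \dot{\hat\nu}_i&=(k_1+(1+k_1k_2)k_3)\eta_i+k_4\operatorname{sgn}(\dot\eta_i+k_1\eta_i).\end{aligned}$$

The closed-loop error system [6, (17)] is

$$\begin{aligned}\dot e&=r_1-k_1e,\\ \dot r_1&=r_2-k_2r_1-e,\\ \dot r_2&=-k_3\mathcal Hr_2+h_B-k_4\sigma+\Delta,\qquad\sigma\in\operatorname{SGN}(w).\end{aligned}\tag{1}$$

Here $\Delta\triangleq\tilde h+\Lambda z$, where, with $c_0\triangleq1-2k_1^2-k_1k_2$,

$$\Lambda z\triangleq-\mathcal Hr_1+(I-\mathcal B)\big((k_1+k_2)r_2+c_0r_1-(2k_1-k_1^3+k_2)e\big).$$

The uncertain terms have blocks

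$$h_{B,i}\triangleq\dddot q_0-\Phi_i(q_0,\dot q_0,\ddot q_0,t),\qquad\tilde h_i\triangleq\Phi_i(q_0,\dot q_0,\ddot q_0,t)-\Phi_i(q_i,\dot q_i,\ddot q_i,t),$$

where $\Phi_i(q,\dot q,\ddot q,t)\triangleq\dot f_i+\dot d_i+\dot g_ig_i^+(\ddot q-f_i-d_i)$, with $\dot f_i$ and $\dot g_i$ expanded by the chain rule.

Differentiating $g_iu_i$ directly gives (1) with $c_0=1-k_1^2-k_2^2-k_1k_2$ and without the last term of $\Phi_i$. Everything below applies to both versions.

**Lemma 3.** *Under Assumption 2, there are constants $\chi_1,\chi_2>0$ and a strictly increasing function $\rho\ge0$, all independent of $k_3$ and $k_4$, such that*

$$\|h_B\|\le\chi_1,\qquad\|\dot h_B\|\le\chi_2,\qquad\|\tilde h\|\le\rho(\|z\|)\|z\|.\tag{2}$$

*Proof.* Each $\Phi_i$ and its gradient are bounded on bounded sets of $(q,\dot q,\ddot q)$, uniformly in $t$. Differentiating $\ddot q_0=f_0$ twice shows that $q_0^{(4)}$ is bounded. This gives $\chi_1$ and $\chi_2$. The vector $(e,\dot e,\ddot e)$ is a linear function of $z$ that depends only on $k_1,k_2$. The mean value theorem therefore gives a nondecreasing $\rho$, and adding the identity function makes it strictly increasing. ∎

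## V. Stability Analysis

Assumptions 1 and 2 hold throughout, and $\chi_1,\chi_2,\rho$ are any fixed bounds satisfying (2). Fix $k_4>\chi_1$, a rate $0<\gamma<k\triangleq\min\{k_1,k_2\}$, and a radius $R>0$. The value $R=\infty$ is allowed if $\rho$ is bounded. With $\ell\triangleq\|\Lambda\|+\sup_{r\le R+1}\rho(r)$,

$$\|\Delta\|\le\ell\|z\|\quad\text{whenever }\|z\|\le R+1.$$

Choose $\theta\in(0,\frac14]$ so that $\alpha\triangleq(1+4\theta)\gamma<k$, and set

$$\beta\triangleq\Big(2+\frac3\theta\Big)\gamma,\qquad\kappa\triangleq2+k_1+k_2,\qquad m\triangleq\max\Big\{\frac{\kappa}{k-\alpha},\ 2\beta+\frac{\chi_2}{k_4-\chi_1}\Big\}.$$

Then $\beta>2\gamma\ge\alpha$ and $m>2$. None of these constants depends on $k_3$.

Consider any maximal solution of (1) whose initial value $z_0$ satisfies $\|z_0\|\le R$. All bounds are uniform in time, so the initial time is taken to be $0$. The first result treats the signum term merely as a bounded input.

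**Proposition 1.** *Let $D\triangleq\underline\lambda^{-1}\big(1+\frac{1+\ell}{\alpha}\big)\big(\chi_1+k_4\sqrt{nN}\big)$. If*

$$k_3>D,\qquad k_3\underline\lambda\ge k+\frac{(1+\ell)^2}{4(k-\alpha)},\tag{3}$$

*then the solution exists for all $t\ge0$, and*

$$\|z(t)\|\le\|z_0\|\mathrm e^{-\alpha t}+D/k_3<R+1.\tag{4}$$

*Proof.* Let $\dot v=-k_3\mathcal Hv+h_B-k_4\sigma$ with $v(0)=0$, so that $\|v\|\le(\chi_1+k_4\sqrt{nN})/(k_3\underline\lambda)$. Put $y\triangleq r_2-v$ and $\zeta\triangleq(x,y)$. While $\|z\|\le R+1$, Young's inequality and (3) give

$$\begin{aligned}\zeta^\top\dot\zeta&\le-k\|x\|^2-k_3\underline\lambda\|y\|^2+(1+\ell)\|\zeta\|(\|y\|+\|v\|)\\&\le-\alpha\|\zeta\|^2+(1+\ell)\|\zeta\|\|v\|.\end{aligned}$$

Integrating and using $\|z\|\le\|\zeta\|+\|v\|$ gives (4). Thus $\|z\|$ never reaches $R+1$, and the solution is bounded and exists for all $t\ge0$. ∎

Next, define the $P$-function and a new filtered error by

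$$P\triangleq k_4\|w\|_1-w^\top h_B,\qquad s\triangleq\dot r_1+(m+k_2)r_1=r_2+mr_1-e.$$

The Lyapunov function is $V\triangleq V_1+k_3V_2$, where

$$V_1\triangleq\tfrac12s^\top\mathcal Hs+P,\qquad V_2\triangleq\tfrac m2\big(\|\eta\|^2+\|w\|^2\big)-\eta^\top w.$$

Note that $P\ge(k_4-\chi_1)\|w\|_1$ and $V_2\ge\frac12\underline\lambda^2\|x\|^2$.

**Proposition 2.** *If (3) holds and*

$$k_3\underline\lambda^2\ge\overline\lambda(m+2)\big(\ell+(m+2)\kappa\big),\tag{5}$$

*then $V(t)\le V(0)\mathrm e^{-2\alpha t}$ and $\|z(t)\|\le(m+3)\underline\lambda^{-1}\sqrt{2V(0)}\,\mathrm e^{-\alpha t}$.*

*Proof.* Since $\mathcal Hs=\dot w+(m+k_2)w$ and $w^\top\sigma=\|w\|_1$, Lemma 1 gives

$$\dot P+(\mathcal Hs)^\top(h_B-k_4\sigma)=-(m+k_2)P-w^\top\dot h_B\le-2\beta P.$$

Hence, with $\Delta_1\triangleq\Delta+m\dot r_1-\dot e$,

$$\dot V_1\le-2\beta P-k_3(\mathcal Hs)^\top\mathcal Hr_2+(\mathcal Hs)^\top\Delta_1.\tag{6}$$

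From $\dot\eta=w-k_1\eta$ and $\dot w=\mathcal Hr_2-k_2w-\eta$,

$$\begin{aligned}\dot V_2+2\alpha V_2={}&(mw-\eta)^\top\mathcal Hr_2-m(k_1-\alpha)\|\eta\|^2-m(k_2-\alpha)\|w\|^2\\&+\|\eta\|^2-\|w\|^2+(k_1+k_2-2\alpha)\eta^\top w\\ \le{}&(\mathcal Hs)^\top\mathcal Hr_2-\|\mathcal Hr_2\|^2-\|\eta\|^2-\|w\|^2,\end{aligned}\tag{7}$$

because $mw-\eta=\mathcal Hs-\mathcal Hr_2$ and $m(k-\alpha)\ge\kappa$. Adding $k_3$ times (7) to (6) cancels the cross term:

$$\dot V+2\alpha V\le-k_3\underline\lambda^2\|z\|^2+(\mathcal Hs)^\top(\Delta_1+\alpha s).$$

By (1) and (4), $\|s\|\le(m+2)\|z\|$ and $\|\Delta_1+\alpha s\|\le(\ell+(m+2)\kappa)\|z\|$. The right-hand side is therefore nonpositive by (5). The bound on $z$ follows from $\|z\|\le\|s\|+(m+2)\|x\|$, since $\underline\lambda\le1$ and (5) implies $k_3\ge1$. ∎

Semi-global exponential convergence is now proved, under the explicit conditions (3) and (5). It remains only to recover the exact prefactor of [6]. By Lemma 2, the matrix $Q=\operatorname{diag}(I,\mathcal H)$ used there has the same extreme eigenvalues as $\mathcal H$, so that prefactor is

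$$W(z)\triangleq\underline\lambda^{-1/2}\sqrt{\overline\lambda\|z\|^2+2\mu\|\mathcal H\|_1\|z\|_1},\qquad\mu\triangleq k_4+\chi_1.$$

**Theorem 1.** *Let Assumptions 1 and 2 hold. Let $k_1,k_2>0$, $k_4>\chi_1$, $0<\gamma<\min\{k_1,k_2\}$, and $R>0$, with $R=\infty$ allowed if $\rho$ is bounded. There is a $k_3^*$ such that, for all $k_3\ge k_3^*$ and $t_0\ge0$, every maximal solution of (1) with $\|z(t_0)\|\le R$ satisfies*

$$\|z(t)\|\le W(z(t_0))\,\mathrm e^{-\gamma(t-t_0)}\quad\text{for all }t\ge t_0,\tag{8}$$

*and the control inputs are bounded.*

*Proof.* Take $k_3$ large enough that (3) and (5) hold. If $z_0=0$, then $z\equiv0$ by Proposition 2, so let $z_0\ne0$. Put $W_0\triangleq W(z_0)$ and $\omega(t)\triangleq W_0\mathrm e^{-\gamma t}$. Since $\|\mathcal H\|_1\ge\underline\lambda$,

$$W_0^2\ge\|z_0\|^2+2\mu\|z_0\|.\tag{9}$$

Below, $C$ denotes constants independent of $k_3$, the solution, and time. The symbol $o(\cdot)$ refers to $k_3\to\infty$, uniformly over all solutions and the times considered.

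*Step 1: (8) holds whenever $\omega\ge2D/k_3$.* This follows from (4) if $\|z_0\|\mathrm e^{-\alpha t}\le\omega/2$. Otherwise, $W_0<2\|z_0\|$ and $\mathrm e^{-4\theta\gamma t}>\frac12$. Then (9) gives $W_0-\|z_0\|\ge2\mu/3$, so

$$\omega-\|z_0\|\mathrm e^{-\alpha t}\ge\tfrac{2\mu}{3}\,2^{-1/(4\theta)}\ge D/k_3$$

for large $k_3$, and (4) again suffices.

*Step 2: fast decay for small $\omega$.* Let $T$ be the first time $t\ge0$ at which $\omega\le k_3^{\theta-1}$. By (9), $\|z_0\|\le C\min\{W_0,W_0^2\}\le CW_0^{1+4\theta}$. Also $V(0)\le C(k_3\|z_0\|^2+\|z_0\|)$. For $t\ge T$, Proposition 2 therefore gives

$$\|x\|\le C\big(\|z_0\|+\sqrt{\|z_0\|/k_3}\big)\mathrm e^{-\alpha t}\le C\big(\omega^{4\theta}+k_3^{-1/2}\big)\omega\le Ck_3^{-2\theta}\omega.$$

Thus, for $t\ge T$, $\|x\|=o(\omega)$, and $k_3\|x\|$, $\omega$, and, by (4), $\|z\|$ are all $o(1)$. Since $\|r_1\|\le CP$, the product of $\|r_1\|$ with any of these three quantities is $o(P)$. In particular,

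$$F\triangleq V_1+k_3w^\top\big(\eta-\tfrac m2w\big)=\tfrac12s^\top\mathcal Hs+(1+o(1))P.$$

Write $z=(0,r_1,s-mr_1)+(e,0,e)$. The first vector has squared norm $\|s\|^2+o(P)$, so

$$\|z\|\le\sqrt{2F/\underline\lambda}+2\|e\|.\tag{10}$$

Moreover,

$$\tfrac{d}{dt}\big[w^\top(\eta-\tfrac m2w)\big]=(\mathcal Hs)^\top(\mathcal Hr_2-\mathcal Hs)+w^\top\big(\dot\eta-(m+k_2)(\eta-mw)\big),$$

and the last term is at most $C\|r_1\|\|x\|$. Combining this with (6) and $(\mathcal Hs)^\top\Delta_1\le C\|s\|^2+\|x\|^2$ gives, for large $k_3$ and $t\ge T$,

$$\dot F\le-2\beta P-(k_3\underline\lambda^2-C)\|s\|^2+\|e\|^2+o(P)\le-\beta F+\|e\|^2.\tag{11}$$

*Step 3: the case $T>0$.* By Step 1, only times with $\omega<2D/k_3$ remain, and these exceed $T$ for large $k_3$. At such times,

$$\mathrm e^{-\beta(t-T)}=(k_3^{1-\theta}\omega)^{2+3/\theta}\le k_3^2\omega^2(2Dk_3^{-\theta})^{3/\theta}=o(\omega^2).$$

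Since $F(T)=o(1)$, $\|e\|=o(\omega)$, and $\beta>2\gamma$, integrating (11) gives $F=o(\omega^2)$. Then (10) gives $\|z\|\le\omega$.

*Step 4: the case $T=0$.* Let $G\triangleq2F/\underline\lambda+4\omega\|e\|$. By (11) and $\frac d{dt}\|e\|\le-k_1\|e\|+\|r_1\|$,

$$\dot G+2\gamma G\le-\tfrac{2(\beta-2\gamma)}{\underline\lambda}F+4\omega\|r_1\|-4(k_1-\gamma)\omega\|e\|+\tfrac2{\underline\lambda}\|e\|^2\le0,$$

because $\omega\|r_1\|=o(F)$ and $\|e\|=o(\omega)$. At $t=0$, use $P\le\mu\|\mathcal H\|_1\|r_1\|_1$ and $s^\top\mathcal Hs\le C(\|e\|^2+\|r_2\|^2+\|w\|^2)$. The term $-\frac12k_3m\|w\|^2$ in $F$ absorbs $C\|w\|^2$, which leaves

$$\underline\lambda G(0)\le2\mu\|\mathcal H\|_1\|r_1(0)\|_1+o\big(\|e(0)\|+\|r_2(0)\|\big)\le\underline\lambda W_0^2.$$

Hence $G\le\omega^2$, so $2F/\underline\lambda\le(\omega-2\|e\|)^2$. As $2\|e\|\le\omega$, (10) gives $\|z\|\le\omega$.

Only finitely many lower bounds were imposed on $k_3$, and none depends on the solution. Finally, $u_i=g_i^+(\ddot q_i-f_i-d_i)$ is bounded because $z$ is. ∎

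Unlike (3) and (5), the threshold $k_3^*$ is not given in closed form. Increasing $k_3$ need not enlarge the initial error, since the choice $\hat\nu_i(t_0)=-k_3(\dot\eta_i+(k_1+k_2)\eta_i)(t_0)$ makes $z(t_0)$ independent of $k_3$.

To compare with [6], note that the largest eigenvalues of $\mathcal B-I$ and $I-\mathcal H^2$ are $0$ and $1-\underline\lambda^2$. The gain conditions of [6, Theorem 1] therefore read

$$k_1,k_2>\tfrac12,\qquad k_3>(1-\underline\lambda^2)^2,\qquad k_4>\chi_1+\frac{\chi_2}{k_2-\lambda_P},\quad\lambda_P\in(0,k_2).\tag{12}$$

For $\lambda_V>0$, that theorem asserts (8) with $\gamma=2\lambda_V/\overline\lambda$ for initial values in the interior of

$$\mathcal S\triangleq\big\{z:\rho(W(z))\le(k_{\min}-\lambda_V)/\overline\lambda\big\},$$

where

$$k_{\min}\triangleq\min\Big\{k-\tfrac12,\ 2(k_1+k_2)\big(k_3\underline\lambda^2-(1-\min_ib_i)\underline\lambda\big)-(1-\underline\lambda^2)^2\Big\}.$$

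**Corollary 1.** *Let Assumptions 1 and 2 and (12) hold, and let $k_3$ be sufficiently large. Every solution starting in $\mathcal S$ satisfies (8) with $\gamma=\lambda_V$. It also satisfies (8) with $\gamma=2\lambda_V/\overline\lambda$ if this number is less than $k$. The latter condition is automatic when $\overline\lambda\ge2$, and so for unit-weight graphs with $N\ge2$.*

*Proof.* If $\mathcal S$ is nonempty, then $\lambda_V\le k_{\min}<k$. On $\mathcal S$, $\rho(\|z\|)\le\rho(W(z))\le k$. So either $\rho$ is bounded or $\mathcal S$ lies in a ball independent of $k_3$. Theorem 1 applies in both cases. ∎

## VI. Examples

Both examples have $N=2$, $n=1$, $g_i=1$, $f_0=f_i=d_i=0$, and $q_0\equiv0$, so $h_B=\tilde h=0$. Take $\chi_1=\chi_2=1$, $\rho(r)=\frac{r}{10(1+r)}$, $\lambda_P=\frac32$, and $k_4=4$. In each example (12) holds, and $k_1=k_2$, so the two versions of (1) coincide.

**Example 1 (the rate must be restricted).** Let $b_1=b_2=1$, $a_{12}=\frac1{20}$, $k_1=k_2=2$, $k_3\ge1$, and $\lambda_V=\frac54$. Then $\underline\lambda=1$, $\overline\lambda=\frac{11}{10}$, $k_{\min}=\frac32$, and $\mathcal S=\mathbb R^6$. For small $\varepsilon>0$, (1) has the sliding solution

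$$r_1=0,\qquad e=r_2=\varepsilon\mathrm e^{-2t}(1,1),\qquad\sigma=\tfrac14(2-k_3)r_2.$$

It decays at exactly the rate $k=2$, however large $k_3$ is. The rate asserted in [6] is $\frac{25}{11}>2$.

**Example 2 (the linear gain must be increased).** Let $b_1=1$, $b_2=0$, $a_{12}=1$, $k_1=k_2=10$, $k_3=3$, and $\lambda_V=1$. The eigenvalues of $\mathcal H$ are $(3\pm\sqrt5)/2$, so $k_{\min}>1.49$ and again $\mathcal S=\mathbb R^6$. System (1) becomes

$$\dddot e+B(20\ddot e+101\dot e)+\mathcal H(3\ddot e+61\dot e+313e)=-4\sigma.$$

The characteristic polynomial of the left-hand side is

$$p^6+29p^5+353p^4+2828p^3+18020p^2+69799p+97969.$$

The first column of its Routh array is, after rounding,

$$1,\quad29,\quad255.5,\quad1056,\quad1413,\quad-1.45\times10^4,\quad97969.$$

Hence some root $p$ has positive real part. The corresponding modal coordinate obeys $\dot\xi=p\xi+\delta(t)$, where $|\delta|$ is bounded by a constant $\bar\delta$ because $\sigma$ is bounded. Every solution with $|\xi(0)|>\bar\delta/\operatorname{Re}p$ is therefore unbounded, although it starts in the interior of $\mathcal S$.

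## VII. Conclusion

Under Assumptions 1 and 2, the distributed RISE controller of [6] converges semi-globally at every exponential rate below $\min\{k_1,k_2\}$, provided $k_4>\chi_1$ and $k_3$ is sufficiently large. Convergence follows from one boundedness estimate and one Lyapunov function. A further comparison argument recovers the original prefactor on the original set of initial conditions. The examples show that some restriction on the rate and a stronger condition on $k_3$ are both necessary.

## References

[1] B. Xian, D. M. Dawson, M. S. de Queiroz, and J. Chen, "A continuous asymptotic tracking control strategy for uncertain nonlinear systems," *IEEE Trans. Autom. Control*, vol. 49, no. 7, pp. 1206–1211, 2004.

[2] O. S. Patil, A. Isaly, B. Xian, and W. E. Dixon, "Exponential stability with RISE controllers," *IEEE Control Syst. Lett.*, vol. 6, 2022.

[3] O. S. Patil, R. Kamalapurkar, and W. E. Dixon, "Saturated RISE controllers with exponential stability guarantees: A projected dynamical systems approach," *IEEE Trans. Autom. Control*, vol. 70, no. 7, pp. 4936–4942, 2025.

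[4] O. S. Patil, "Output feedback RISE controllers with exponential tracking," arXiv:2612.14362, 2026.

[5] J. R. Klotz, Z. Kan, J. M. Shea, E. L. Pasiliao, and W. E. Dixon, "Asymptotic synchronization of a leader-follower network of uncertain Euler-Lagrange systems," *IEEE Trans. Control Netw. Syst.*, vol. 2, no. 2, 2015.

[6] C. F. Nino, O. S. Patil, S. C. Edwards, and W. E. Dixon, "Distributed RISE-based control for exponential heterogeneous multi-agent target tracking of second-order nonlinear systems," *IEEE Control Syst. Lett.*, vol. 9, 2025. Statements and equation numbers cited here refer to arXiv:2503.14418.

[7] A. K. Gkesoulis, C. K. Verginis, G. C. Karras, and C. P. Bechlioulis, "Integrating prescribed performance and RISE control for asymptotic tracking of uncertain high-order nonlinear systems," arXiv:2610.04465, 2026.

[8] H. K. Khalil, *Nonlinear Systems*, 3rd ed. Prentice Hall, 2002.

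[9] A. F. Filippov, *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.

[10] R. Kamalapurkar, J. A. Rosenfeld, J. Klotz, R. J. Downey, and W. E. Dixon, "Supporting lemmas for RISE-based control methods," arXiv:1306.3432, 2013.
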